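# Low-Rank Yet Convergent Zero-Shot Policy Training: Single-Timescale Multi-Step Forward–Backward Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward–backward (FB) learning is a leading method for zero-shot reinforcement learning. Its low-rank training has lacked a convergence guarantee, because the representation and the policies are defined in terms of each other. We treat FB as a personalized actor–critic method in which all tasks share one subspace, and we transfer to it the projected TD($L$) update of Wang, Yang and Su. In every finite MDP that admits an exact FB representation of the chosen dimension, the resulting single-timescale algorithm learns one from a random start, using $L=\tilde O(1/(1-\gamma))$. Convergence is geometric with expected updates. With sampled transitions, the policy error after $T$ rounds is $\tilde O(1/\sqrt T)$. The guarantee extends to nearly low-rank kernels.

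We also show that the order of $L$ is optimal. There are MDPs of constant rank in which FB with one-step targets, or with any $L\le 1/(200(1-\gamma))$, fails from almost every initialization, although an exact representation exists and the data are uniform.

## 1 Introduction

A zero-shot agent is trained without rewards and must then act well for any reward, with no further planning. FB learning [2, 3] approaches this goal by factoring the successor measures of a family of policies as $F_zB^\top$. The backward map $B$ is common to all tasks $z$. The forward map $F_z$ and the policy $\pi_z$ are specific to the task. An exact factorization yields an optimal policy for every reward.

Whether training finds such a factorization is much less clear. Blier et al. [5] describe the fixed points for a single fixed policy. Zheng et al. [4, §3.3] show that the FB Bellman operator is not a contraction and state convergence as an open problem. They identify the circular dependence between policies and representation as the obstacle, and avoid it by giving up repeated policy improvement. We study the regime in which FB could deliver its promise:

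> If an exact low-rank FB representation exists, can temporal-difference training find it, and how much bootstrapping can it tolerate?

Our approach comes from federated learning. Wang, Yang and Su [1] train a shared subspace, local critic heads and local actors on one timescale. They use $L$-step targets and project the subspace innovation onto the orthogonal complement of the current estimate before a QR step. Their targets move with the policies but stay in one subspace, and diversity of the targets contracts the principal angles. FB has the same structure, with tasks in place of agents.

**Contributions.**

- We propose **pFB**, a projected multi-step FB actor–critic that retains full policy improvement.
- We prove global, last-iterate, finite-time convergence for every embedding dimension $d\ge\operatorname{rank}P$, and up to a proportional error for nearly low-rank $P$ (Theorem 1). No reversibility, action gap or entropy regularization is needed. To our knowledge, this is the first such guarantee for low-rank FB with policy improvement.
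- We prove that $L=\Omega(1/(1-\gamma))$ is necessary (Theorem 2). This covers the usual penalized update of $B$, any bounded rule for the forward maps, and any rule for the policies.

Related work and the origins of the tools we use are discussed in Appendix A.

## 2 Preliminaries

**Reward-free Markov decision process.** Let $\mathcal S$ have $n$ states, let $\mathcal X=\mathcal S\times\mathcal A$ be finite, and put $\bar\gamma=1-\gamma\in(0,1)$. Fix positive distributions $\rho$ on $\mathcal S$ and $\xi$ on $\mathcal X$. Functions carry the $L^2(\rho)$ or $L^2(\xi)$ inner product. Adjoints $\top$, gradients, operator norms $\|\cdot\|$ and Frobenius norms $\|\cdot\|_F$ refer to these inner products. For a linear map $K$ into $\mathbb R^{\mathcal X}$, let $|K|=\sup_{\|u\|=1}\|Ku\|_\infty$. Then $\|K\|\le\|K\|_F\le|K|$.

**Successor measure.** The kernel and a policy act by $(Py)(s,a)=\mathbb E[y(s')\mid s,a]$ and $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$. Define

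$$
M^\pi=\sum_{\ell\ge0}(\gamma P\pi)^\ell P,\qquad M_L^\pi=\sum_{\ell<L}(\gamma P\pi)^\ell P,\qquad \Gamma^\pi=(\gamma P\pi)^L,\qquad A^\pi=I-\Gamma^\pi .
$$

The $L$-step Bellman equation reads $M_L^\pi=A^\pi M^\pi$. As in [3], a reward $y$ is a function of the next state, so $Q_y^\pi=M^\pi y$ and $V_y^\pi=\pi Q_y^\pi$. The optimal values are $Q_y^*$ and $V_y^*$.

**Forward–backward learning.** Let $d\le n$. Tasks $z$ are unit vectors in $\mathbb R^d$, drawn from a distribution $\nu$. Maps $B:\mathbb R^d\to L^2(\rho)$ and $F_z:\mathbb R^d\to L^2(\xi)$ form an *exact FB representation* if $F_zB^\top=M^{\pi_z}$ and $\pi_z$ is greedy for $F_zz$.

Training follows the semi-gradients of the Bellman residual $\mathcal R_z=M_L^{\pi_z}-A^{\pi_z}F_zB^\top$. The forward map moves along $\mathcal R_zB$, and

$$
B_{t+1}=B_t+\zeta\Big(\mathbb E_{\nu}[\mathcal R_{t,z}^\top F_{t,z}]-\lambda_{\rm o}B_t(B_t^\top B_t-I)\Big).\tag{1}
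$$

For $L=1$, this is the expected tabular update for the FB loss and orthonormality penalty of [3], with the target copies equal to the current iterates.

## 3 Problem Formulation

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $P$, padded with zeros. Fix $r\le d$ with $\sigma_r>0$. Let $B^*$ hold the top $r$ right singular vectors, with span $\mathcal V$ and projector $\Pi^*$. Put

$$
U=\frac1{\bar\gamma\sqrt{\rho_{\min}}},\qquad \kappa=\frac{\sigma_{r+1}}{\bar\gamma\sqrt{\xi_{\min}}}.
$$

Every term of $M^\pi$ ends in $P$. Hence, for every policy,

$$
|M^\pi|,\ |M_L^\pi|\le U,\qquad |M^\pi(I-\Pi^*)|,\ |M_L^\pi(I-\Pi^*)|\le\kappa.\tag{2}
$$

When $r=\operatorname{rank}P$, we have $\kappa=0$ and all successor measures have row space $\mathcal V$. An exact representation therefore exists if and only if $d\ge\operatorname{rank}P$. To build one, take an orthonormal $B$ whose span contains $\mathcal V$, let $\pi_z$ be optimal for $Bz$, and set $F_z=M^{\pi_z}B$.

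Let $P_{t,\perp}$ project onto $(\operatorname{span}B_t)^\perp$. We track the subspace error, the policy error and the total FB error:

$$
s_t=\|P_{t,\perp}B^*\|,\qquad e_t(z)=\|V^*_{B_tz}-V^{\pi_{t,z}}_{B_tz}\|_\infty,
$$

$$
\mathcal E_t=\|B_t^\top B_t-I\|+\mathbb E_{z\sim\rm unif}\big[\|F_{t,z}B_t^\top-M^{\pi_{t,z}}\|+e_t(z)\big].
$$

These errors control zero-shot performance. Let $B_t$ be orthonormal, let $\|y\|\le1$, and write $B_t^\top y=\|B_t^\top y\|z_y$ with $\|z_y\|=1$. For any task $z$,

$$
y-\|B_t^\top y\|B_tz=P_{t,\perp}y+\|B_t^\top y\|B_t(z_y-z).
$$

Since $|M^\pi P_{t,\perp}|\le Us_t+\kappa$ by (2),

$$
\|V_y^*-V_y^{\pi_{t,z}}\|_\infty\le e_t(z)+2\big(Us_t+\kappa+U\|z-z_y\|\big).\tag{3}
$$

## 4 Algorithm: Projected Single-Timescale FB

**Algorithm 1 (pFB).** Start from an orthonormal $B_0$, heads $F_{0,z}=0$ and arbitrary policies. In round $t=0,1,\dots$:

1. For each $\ell\le L$, independently draw one next state from every state–action pair. Call the resulting deterministic kernel $\hat P_\ell$.
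2. For each task, with $\pi=\pi_{t,z}$, set
$$\hat M_{t,z}=\sum_{\ell<L}\gamma^\ell(\hat P_1\pi)\cdots(\hat P_\ell\pi)\hat P_{\ell+1},\qquad \hat\Gamma_{t,z}=\gamma^L(\hat P_1\pi)\cdots(\hat P_L\pi).$$
3. Update the heads: $F_{t+1,z}=(1-\beta)F_{t,z}+\beta(\hat M_{t,z}B_t+\hat\Gamma_{t,z}F_{t,z})$.
4. Update the actors: $\pi_{t+1,z}=(1-\zeta)\pi_{t,z}+\zeta\,\mathrm{greedy}(F_{t,z}z)$.
5. Set $\hat\Omega_t=\mathbb E_\nu[\hat M_{t,z}^\top F_{t,z}]$ and $D_t=\zeta P_{t,\perp}\hat\Omega_t$. Compute $(B_{t+1},R_{t+1})=\mathrm{QR}(B_t+D_t)$, where $R_{t+1}$ has positive diagonal.

We call this the *sampled mode*. The *exact mode* uses $\hat P_\ell=P$.

**Critic.** Step 3 is the FB semi-gradient step for an orthonormal $B_t$. Step 5 is the projection of the step in (1). All tasks reuse the same $L|\mathcal X|$ reward-free transitions. The distribution $\nu$ is arbitrary, and the algorithm is finite when finitely many tasks are maintained.

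**Actor.** Step 4 is conservative policy iteration [10], with ties broken in a fixed order. Policies move by $O(\zeta)$ per round even when the greedy action jumps.

**Remark (role of the projection).** Task $z$ optimizes the reward $B_tz$, so motion of $B_t$ inside its own span changes every actor's objective. The projection removes this motion to first order. The remaining change in values shrinks with the subspace error (Lemma 1).

## 5 Convergence Analysis

**Assumption 1 (positivity of TD($L$)).** There is $\lambda>0$ such that $\langle f,A^\pi f\rangle\ge\lambda\|f\|^2$ for all $f$ and $\pi$.

This plays the role of the exploration assumption in [1], and it can always be enforced. Since $\|\Gamma^\pi\|\le\gamma^L/\sqrt{\xi_{\min}}$, it holds with $\lambda=1/2$ whenever

$$
L\ge\bar\gamma^{-1}\log\big(2/\sqrt{\xi_{\min}}\big).\tag{4}
$$

Diversity of the targets, a separate assumption in [1], is then automatic. For $y\in\mathcal V$,

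$$
\sigma_r\|y\|\le\|Py\|=\|(I-\gamma P\pi)M^\pi y\|\le2\xi_{\min}^{-1/2}\|M^\pi y\|.\tag{5}
$$

Combining this with $M_L^\pi=A^\pi M^\pi$ gives, for every policy,

$$
\langle M_L^\pi y,M^\pi y\rangle\ge\mu\|y\|^2,\qquad \mu:=\min\{\bar\gamma,\ \lambda\xi_{\min}\sigma_r^2/4\}.\tag{6}
$$

Write $C_t=B^{*\top}B_t$, $Y_t=C_tC_t^\top$ and $h_t=\operatorname{tr}Y_t^{-1}-r$. Thus $h_t$ is the sum of the squared tangents of the principal angles, and $s_t^2\le h_t$.

**Assumption 2 (initialization).** $Y_0$ is invertible. Put $g=\operatorname{tr}Y_0^{-1}+2$ and $c=64U^5g^2/\mu$.

A uniformly random $B_0$ has $g\le48nr^2/\delta^3$ with probability at least $1-\delta$ (Appendix B.4).

**Assumption 3 (near realizability).** $\kappa\le1/(2c)$.

If an exact representation exists, this holds with $r=\operatorname{rank}P$.

### 5.1 Main Convergence Results

Fix $T$ and $\delta\in(0,1)$. Let $\iota=\log(7|\mathcal X|(T+1)/\delta)$ in the sampled mode and $\iota=0$ in the exact mode. Throughout this subsection, Assumptions 1–3 hold and

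$$
\beta=c\zeta,\qquad \zeta\max\{1,\iota\}\le c^{-3}.\tag{7}
$$

The ratio $c$ does not depend on $T$ or on the target accuracy. Define

$$
\eta=\kappa+\sqrt{\zeta\iota},\qquad \varepsilon_t=e^{-\mu\zeta t/4}+\eta,\qquad \vartheta_t=(1-\beta\bar\gamma)^t,\qquad \bar w=4U\sqrt{\beta\iota}.
$$

We often drop the index $z$. Split each head error into accumulated noise $W_t$, with $W_0=0$, and a remainder $E_t$:

$$
W_{t+1}=(1-\beta)W_t+\beta\big[(\hat M_t-M_L^{\pi_t})B_t+(\hat\Gamma_t-\Gamma^{\pi_t})F_t\big],\qquad E_t=F_t-W_t-M^{\pi_t}B_t .
$$

Finally, let

$$
w_t=|W_t|,\qquad a_t=\|E_tz\|_\infty,\qquad p_t=\max_{\|u\|=1}\big\|\big((F_t-W_t)u-Q^*_{B_tu}\big)_+\big\|_\infty .
$$

**Lemma 1 (drift of the tasks).** $\Delta_t:=\sup_\pi|M^\pi(B_{t+1}-B_t)|\le2\zeta U^3\min\{1,s_t+\eta\}$.

**Lemma 2 (head errors).** If $\mathbb E_\nu w_j\le\bar w$ for all $j\le t$, then
$$\mathbb E_\nu|F_t-M^{\pi_t}B_t|\le U\vartheta_t+12U^4/c.$$

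This bound does not tend to zero. It suffices because the head error enters the subspace recursion multiplied by $h_t$.

**Lemma 3 (principal angles).** Let $\mathcal G_t$ be the event that $\operatorname{tr}Y_j^{-1}\le g$ and $\mathbb E_\nu w_j\le\bar w$ for all $j\le t$. On $\mathcal G_t$, the quantity $\psi_t=h_t+\vartheta_t$ satisfies

$$
\psi_{t+1}\le(1-\mu\zeta)\psi_t+\tfrac12c\zeta\eta^2+\zeta m_t .
$$

Here $m_t$ has mean zero given the past, $|m_t|\le4gU^2\sqrt{h_t}$, and $m_t=0$ in the exact mode.

Lemma 3 does not require the policies to converge. This breaks the circular dependence.

**Lemma 4 (policy analysis).** For each task, $\Phi_t=e_t+\frac12\bar\gamma^2a_t+p_t$ satisfies

$$
\Phi_{t+1}\le(1-\zeta\bar\gamma/2)\Phi_t+2\beta w_t+4\Delta_t .
$$

**Theorem 1 (convergence).** Fix any distribution $\nu'$ of evaluation tasks. With probability at least $1-\delta$, for all $t\le T$,

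$$
s_t\le c\,\varepsilon_t,\qquad \mathbb E_{\nu'}\Big[e_t(z)+\|F_{t,z}z-Q^{\pi_{t,z}}_{B_tz}\|_\infty\Big]\le c^3\varepsilon_t .
$$

If $\nu'$ is uniform on the sphere, then also

$$
\mathcal E_t\le c^2d|\mathcal X|\sqrt{\varepsilon_t}+c^3\varepsilon_t .
$$

In the exact mode, these bounds hold deterministically for all $t$.

Suppose that an exact representation exists. In the exact mode, $\mathcal E_t$ decays geometrically. Taking point masses for $\nu'$ and using (3), so does the zero-shot regret, uniformly over rewards of unit norm.

In the sampled mode, take $\zeta=4\log T/(\mu T)$, with $T$ large enough for (7). The subspace, critic and policy errors are then $\tilde O(T^{-1/2})$, and $\mathcal E_T=\tilde O(T^{-1/4})$. The hidden factors are polynomial in $\rho_{\min}^{-1}$, $\xi_{\min}^{-1}$, $\bar\gamma^{-1}$, $\lambda^{-1}$, $\sigma_r^{-1}$ and $g$. Replacing $\delta$ by $\delta/K$ covers any $K$ fixed tasks simultaneously.

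### 5.2 Long Rollouts Are Necessary

Let $\Omega_t=\mathbb E_\nu[(M_L^{\pi_{t,z}})^\top F_{t,z}]$. Before any QR step, both (1) and the exact mode of Algorithm 1 have the form

$$
\bar B_{t+1}=B_t+\zeta(\Omega_t+B_t\Theta_t).\tag{8}
$$

For (1), $\Theta_t=-\mathbb E_\nu[F_t^\top(A^{\pi_t})^\top F_t]-\lambda_{\rm o}(B_t^\top B_t-I)$. For Algorithm 1, $\Theta_t=-B_t^\top\Omega_t$.

**Theorem 2 (failure with short rollouts).** There is an absolute constant $r$ with the following property. For every $\gamma\in[0.9,1)$ and $d\ge r$, there is an MDP with $\operatorname{rank}P=r$ and $n\ge d+r$ such that the following holds.

Let $\rho,\xi,\nu$ be uniform and let $L\le\max\{1,1/(200\bar\gamma)\}$. Update $B_t$ by either rule above, with a constant $\zeta>0$ satisfying $\zeta\|\Theta_t\|<1$ for all $t$. Let the heads and policies follow any rule with $\sup_{t,z}\|F_{t,z}\|<\infty$. Then $\mathcal E_t\not\to0$ whenever $(I-\Pi^*)B_0$ is injective, and hence for almost every $B_0$.

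These MDPs have two sides. Optimal policies usually cross to the opposite side and linger there. The discounted future of the side indicator is thus negatively correlated with its near future, which reverses the sign in (6) on average over tasks.

The size of these MDPs does not depend on $\gamma$. By (4), the rollout length that pFB needs on them is $\Theta(1/(1-\gamma))$ for each fixed $d$.

## 6 Conclusion and Discussions

An exact low-rank FB representation can be learned on a single timescale whenever one exists. Rollouts on the order of the effective horizon suffice, up to a logarithm, and are necessary in general.

The results have several limits.

- They concern tabular maps without lagged target networks.
- Theorem 1 uses synchronous samples and exact orthonormalization. We do not prove it for the penalized update (1).
- The polynomial factors are large, and we claim no statistical advantage over estimating $P$ and planning.
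- We give no guarantee when $P$ is far from every kernel of rank at most $d$.

# Appendices

## A Related Work

**FB representations.** The guarantees in [2, 3] assume that a good factorization has been found. Touati et al. [3] also observe that features taken from an exact low-rank model of $P$ suffice for all rewards. Blier et al. [5] mention multi-step targets, and their convergence result for nonlinear parameterizations assumes a fixed reversible chain. Zheng et al. [4] count the initial state–action pair in the successor measure, so exact representations need full dimension. We use the next-state convention of [3], under which exact low-rank solutions exist. Azad et al. [8] study how temporal abstraction affects the spectrum that FB must approximate.

**Representation dynamics of TD.** Le Lan et al. [6] analyze critical subspaces for a fixed policy. Tang and Munos [7] prove descent of the value error under reversibility.

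**Origins of the tools.** The combination of TD($L$), projected innovations, second-order QR perturbation and single-timescale actors is taken from [1], which builds on [9]. We prove the versions that we need. Tangent potentials are standard in streaming PCA [12]. Subtracting an auxiliary noise sequence is standard in Q-learning [11]. The Gaussian smoothing bound in Appendix F is familiar from perturbed-leader methods [13]. The cone argument in Appendix G is classical.

## B Notations and Preliminary Results

We have $g\ge3$, $\mu\le1$ and $U\ge\max\{1/\bar\gamma,\sqrt d\}$. Together with (7) and Assumption 3, these give

$$
c\ge576U^5/\mu,\qquad \beta\le\tfrac12,\qquad \zeta U^4\le1,\qquad \eta\le1/c,\qquad \bar w\le4U/c .
$$

We use these inequalities without further comment.

### B.1 Boundedness

We have $|\hat M_t|\le(1-\gamma^L)U$, and $\hat\Gamma_t$ contracts $|\cdot|$ by $\gamma^L$. Induction gives $|F_t|\le U$, so $\|\hat\Omega_t\|_F\le U^2$.

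The $\hat P_\ell$ are independent. Given the past, the means of $\hat M_t$, $\hat\Gamma_t$ and $\hat\Omega_t$ are therefore $M_L^{\pi_t}$, $\Gamma^{\pi_t}$ and $\Omega_t$. By (2),

$$
\|(I-\Pi^*)\Omega_t\|_F\le\kappa U,\qquad\text{and so}\qquad \|P_{t,\perp}\Omega_t\|_F\le U^2(s_t+\kappa).\tag{9}
$$

Since $\iota\ge1$ in the sampled mode, both modes satisfy

$$
\|D_t\|_F\le\zeta U^2\min\{1,s_t+\kappa+\sqrt\iota\}.\tag{10}
$$

### B.2 QR Perturbation

Write $R=R_{t+1}$ and $D=D_t$. Since $B_t^\top D=0$, we have $R^\top R=I+D^\top D$. Thus $\|R^{-1}\|\le1$, $R_{ii}\ge1$, and $R-R^{-\top}=R^{-\top}D^\top D$.

The matrix $R^{-\top}$ is lower triangular, and $0\le R_{ii}-1\le R_{ii}-1/R_{ii}$. Each entry of $R-I$ is therefore at most the corresponding entry of $R-R^{-\top}$ in absolute value. Hence

$$
\|R-I\|_F\le\|D\|_F^2.\tag{11}
$$

### B.3 Accumulated Noise

In the exact mode, $W_t=0$. In the sampled mode, each row of $W_t$ is a sum of martingale differences with norms at most $2U\beta(1-\beta)^j$, for $j\ge0$. The squares of these bounds sum to at most $4U^2\beta$.

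By [14, Theorem 3.5], a Hilbert-space martingale whose squared increment bounds sum to $b^2$ has norm at least $u$ with probability at most $2e^{-u^2/(2b^2)}$. Thus $\Pr(w_t\ge u)\le2|\mathcal X|e^{-u^2/(8U^2\beta)}$ for each task. Integrating this tail gives

$$
\mathbb E\exp\big(w_t^2/(16U^2\beta)\big)\le3|\mathcal X|.
$$

By Jensen's inequality, the same holds for the average of $w_t$ under any fixed task distribution $\nu'$. Markov's inequality gives

$$
\Pr(\mathbb E_{\nu'}w_t>\bar w)\le3|\mathcal X|e^{-\iota}.\tag{12}
$$

### B.4 Random Initialization

Work in an orthonormal basis extending $B^*$. A uniformly random $d$-dimensional subspace can be generated so that it contains the span of a standard Gaussian $n\times r$ matrix. Let $X_1$ be its top $r\times r$ block and $X_2$ the rest. Then

$$
Y_0\succeq X_1(X_1^\top X_1+X_2^\top X_2)^{-1}X_1^\top,\qquad\text{so}\qquad h_0\le\|X_2\|_F^2\|X_1^{-1}\|^2 .
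$$

By [15], $\Pr(\|X_1^{-1}\|\ge x)\le2.35\sqrt r/x$. Markov's inequality gives $\Pr(\|X_2\|_F^2\ge2nr/\delta)\le\delta/2$. Hence $h_0\le45nr^2/\delta^3$, and so $g\le48nr^2/\delta^3$, with probability at least $1-\delta$.

## C Proofs of Lemmas 1 and 2 (Task Drift and Head Errors)

**Lemma 1.** We have $B_{t+1}-B_t=D_t+B_{t+1}(I-R_{t+1})$. By (2), the first term contributes at most

$$
|M^\pi P_{t,\perp}|\,\zeta U^2\le\zeta U^3\min\{1,s_t+\kappa\}.
$$

By (10), (11) and $\zeta U^2\le\sqrt\zeta\le1$, the second contributes at most $U\|D_t\|_F^2\le\zeta U^3\min\{1,s_t+\eta\}$. ∎

**Lemma 2.** By the definition of $W_t$,

$$
F_{t+1}-W_{t+1}=(1-\beta)(F_t-W_t)+\beta(M_L^{\pi_t}B_t+\Gamma^{\pi_t}F_t).\tag{13}
$$

Subtracting the Bellman equation for $M^{\pi_t}B_t$ gives

$$
E_{t+1}=(1-\beta)E_t+\beta\Gamma^{\pi_t}(E_t+W_t)-(M^{\pi_{t+1}}B_{t+1}-M^{\pi_t}B_t).\tag{14}
$$

The identity $M^{\pi'}-M^\pi=\gamma(I-\gamma P\pi')^{-1}P(\pi'-\pi)M^\pi$ shows that $|M^{\pi_{t+1}}-M^{\pi_t}|\le2\zeta U/\bar\gamma$. With Lemma 1,

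$$
|E_{t+1}|\le(1-\beta\bar\gamma)|E_t|+\beta w_t+4\zeta U^3 .
$$

Unroll from $|E_0|\le U$, average over tasks, and add $\mathbb E_\nu w_t$. The result is at most $U\vartheta_t+2U\bar w+4U^4/c\le U\vartheta_t+12U^4/c$. ∎

## D Proof of Lemma 3 (Principal Angle Analysis)

Drop the index $t$ and put $N=P_\perp B^*$. Then $N^\top N=N^\top B^*=I-Y$. Define the linear functional

$$
\Lambda(K)=\operatorname{tr}(Y^{-2}N^\top KC^\top).
$$

Since $\|NY^{-1/2}\|_F^2=h$ and $\|C^\top Y^{-3/2}\|=\|Y^{-1}\|\le g$,

$$
|\Lambda(K)|\le g\sqrt h\,\|K\|_F.\tag{15}
$$

**One-step expansion.** Let $\bar C=C+B^{*\top}D$ and $S=Y^{-1/2}(B^{*\top}DC^\top+CD^\top B^*)Y^{-1/2}$. Then

$$
Y_{t+1}=\bar C(I+D^\top D)^{-1}\bar C^\top\succeq\frac{Y^{1/2}(I+S)Y^{1/2}}{1+\|D\|^2}.
$$

We have $\|S\|\le2\sqrt g\|D\|\le1/2$. Hence $Y_{t+1}$ is invertible, and $(I+S)^{-1}$ is bounded above by both $I-S+2S^2$ and $2I$. Also $\operatorname{tr}(Y^{-1}S)=2\zeta\Lambda(\hat\Omega)$. Taking inverses and traces gives

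$$
h_{t+1}\le h-2\zeta\Lambda(\hat\Omega)+10g^2\|D\|^2.\tag{16}
$$

Set $m_t=-2\Lambda(\hat\Omega-\Omega)$. It has the stated properties by (15) and Appendix B.1.

**Negative drift.** Decompose each head as

$$
F=M^\pi B^*C+M^\pi(I-\Pi^*)B+(F-M^\pi B).
$$

This gives $B^{*\top}\Omega=GC+\Xi$, where $G=\mathbb E_\nu[(M_L^\pi B^*)^\top M^\pi B^*]$. By (6), $G+G^\top\succeq2\mu I$. By (2) and Lemma 2, $\|\Xi\|\le U^2\vartheta_t+13U^5/c$.

Let $H=Y^{-1}-I\succeq0$. Cyclicity of the trace and $\|C^\top Y^{-1}\|\le\sqrt g$ yield

$$
\Lambda(\Pi^*\Omega)=\operatorname{tr}(HG)+\operatorname{tr}(H\Xi C^\top Y^{-1})\ge h(\mu-\sqrt g\|\Xi\|)\ge\tfrac34\mu h-g^{3/2}U^2\vartheta_t .
$$

By (9), (15) and Young's inequality,

$$
|\Lambda((I-\Pi^*)\Omega)|\le gU\kappa\sqrt h\le\tfrac18\mu h+2g^2U^2\kappa^2/\mu .
$$

**Second-order term.** By (10), $s_t^2\le h$ and $30g^2U^4\le c\mu/2$,

$$
10g^2\|D\|^2\le\tfrac12c\mu\zeta^2(h+\kappa^2+\iota)\le\tfrac14\mu\zeta(h+\kappa^2)+\tfrac12c\zeta^2\iota .
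$$

Substitute these three bounds into (16) and use $4g^2U^2/\mu+\mu/4\le c/2$:

$$
h_{t+1}\le(1-\mu\zeta)h_t+2\zeta g^{3/2}U^2\vartheta_t+\tfrac12c\zeta\eta^2+\zeta m_t .
$$

Add $\vartheta_{t+1}=(1-c\zeta\bar\gamma)\vartheta_t$. The claim follows because $c\bar\gamma\ge\mu+2g^{3/2}U^2$. ∎

## E Proof of Lemma 4 (Policy Analysis)

Fix $z$. Write $\pi=\pi_t$, $\pi'=\pi_{t+1}$, $y=B_tz$ and $Q=Q_y^\pi$, and omit the subscript $y$ on values. The critic satisfies $\|F_tz-Q\|_\infty\le b:=a_t+w_t$. Define

$$
\mathrm{adv}=\max_aQ-V^\pi,\qquad \omega=(\mathrm{greedy}(F_tz)-\pi)Q .
$$

Pointwise, $0\le\mathrm{adv}\le e_t$ and $\mathrm{adv}-2b\le\omega\le\mathrm{adv}$.

**Actor.** The Bellman equations give

$$
V^{\pi'}-V^\pi=\zeta(I-\gamma\pi'P)^{-1}\omega\ge\zeta\,\mathrm{adv}-2\zeta b/\bar\gamma .
$$

Therefore

$$
V^*-V^{\pi'}\le(1-\zeta)(V^*-V^\pi)+\zeta(V^*-\max_aQ)+2\zeta b/\bar\gamma .
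$$

Here $V^*-\max_aQ\le\gamma e_t$. Replacing $y$ by $B_{t+1}z$ changes every value by at most $\Delta_t$, so

$$
e_{t+1}\le(1-\zeta\bar\gamma)e_t+2\zeta b/\bar\gamma+2\Delta_t.\tag{17}
$$

**Critic.** The same identity gives $\|Q^{\pi'}-Q\|_\infty\le\zeta(e_t+2b)/\bar\gamma$. Applying (14) to $z$,

$$
a_{t+1}\le(1-\beta\bar\gamma)a_t+\beta w_t+\zeta(e_t+2b)/\bar\gamma+\Delta_t.\tag{18}
$$

**Other directions.** For any reward $y'$, Bellman optimality gives $M_L^\pi y'+\Gamma^\pi Q^*_{y'}\le Q^*_{y'}$. Apply (13) to a unit vector $u$ and take $y'=B_tu$. This yields

$$
p_{t+1}\le(1-\beta\bar\gamma)p_t+\beta w_t+\Delta_t.\tag{19}
$$

Add (17), (19) and $\bar\gamma^2/2$ times (18). The coefficient of $e_t$ is $1-\zeta\bar\gamma/2$, and that of $b$ is at most $3\zeta/\bar\gamma$. Since $c\ge7/\bar\gamma^4$, the total coefficient of $a_t$ is at most

$$
\tfrac12\bar\gamma^2(1-c\zeta\bar\gamma+6\zeta/\bar\gamma^3)\le\tfrac12\bar\gamma^2(1-\zeta\bar\gamma/2).
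$$

The coefficients of $p_t$, $w_t$ and $\Delta_t$ are at most $1-\zeta\bar\gamma/2$, $2\beta$ and $4$, respectively. ∎

## F Proof of Theorem 1 (Main Convergence)

**Subspace.** In the sampled mode, let $\Psi_t=\mathbb E[e^{\psi_t/\beta}\mathbf 1_{\mathcal G_{t-1}}]$, where $\mathcal G_{-1}$ is the whole space. On $\mathcal G_t$, Hoeffding's lemma bounds the conditional mean of $e^{\zeta m_t/\beta}$ by

$$
\exp(8g^2U^4h_t/c^2)\le\exp\big(\mu\zeta\psi_t/(2\beta)\big).
$$

Lemma 3, the inclusion $\mathcal G_t\subseteq\mathcal G_{t-1}$ and Jensen's inequality give

$$
\Psi_{t+1}\le e^{c\zeta\eta^2/(2\beta)}\Psi_t^{1-\mu\zeta/2},\qquad\text{so}\qquad \beta\log\Psi_t\le e^{-\mu\zeta t/2}\psi_0+c\eta^2/\mu .
$$

By Markov's inequality, outside an event of probability at most $e^{-\iota}$, the event $\mathcal G_{t-1}$ implies

$$
h_t\le e^{-\mu\zeta t/2}(h_0+1)+c\eta^2/\mu+\beta\iota\le e^{-\mu\zeta t/2}(h_0+1)+c^2\eta^2.\tag{20}
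$$

Exclude these events for all $t\le T$, together with those in (12) for both $\nu$ and $\nu'$. Their total probability is at most $\delta$. The right side of (20) is at most $h_0+2=g-r$, so $\mathcal G_t$ and (20) hold for all $t\le T$ by induction. In the exact mode, Lemma 3 gives the same induction deterministically. In both modes, $s_t\le\sqrt{h_t}\le c\varepsilon_t$.

**Actors and critics.** Lemma 1 now gives $\Delta_t\le4\zeta U^3c\varepsilon_t$. Also $\bar w\le4U\sqrt c\,\varepsilon_t$. By Lemma 4 and $\mu\le\bar\gamma$,

$$
\mathbb E_{\nu'}\Phi_{t+1}\le(1-\mu\zeta/2)\mathbb E_{\nu'}\Phi_t+9\zeta Uc^{3/2}\varepsilon_t .
$$

We have $\Phi_0\le4U$ and $\varepsilon_{t+1}\ge(1-\mu\zeta/4)\varepsilon_t$. Induction gives $\mathbb E_{\nu'}\Phi_t\le36Uc^{3/2}\varepsilon_t/\mu$. The quantity $\chi=e_t+a_t+p_t+w_t$ is at most $2U^2\Phi_t+w_t$. Hence

$$
\mathbb E_{\nu'}\chi\le c^3\varepsilon_t,\tag{21}
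$$

which proves the second bound.

**Successor measures.** So far we control $F_{t,z}$ from both sides only in the direction $z$. Convexity controls the other directions.

Let $\nu'$ be uniform, and fix the run and a pair $x\in\mathcal X$. The function $\varphi(u)=Q^*_{B_tu}(x)$ is convex, positively homogeneous and $U$-Lipschitz. Let $f_1$ and $f_2$ be row $x$ of $F_{t,z}$ and of $M^{\pi_{t,z}}B_t$. By the definition of $\chi$, both satisfy

$$
\langle f_i,u\rangle\le\varphi(u)+\chi\|u\|\quad\text{for all }u,\qquad \langle f_i,z\rangle\ge\varphi(z)-\chi .
$$

Write $z=Z/\|Z\|$ with $Z\sim N(0,I_d)$. For a unit vector $u$ and $\tau\in(0,1]$,

$$
\pm\tau\langle f_i,u\rangle\le\varphi(Z\pm\tau u)-\varphi(Z)+(2\|Z\|+1)\chi .
$$

Consequently,

$$
\tau|\langle f_1-f_2,u\rangle|\le\varphi(Z+\tau u)+\varphi(Z-\tau u)-2\varphi(Z)+(4\|Z\|+2)\chi .
$$

Gaussian integration by parts shows that $\tau\mapsto\mathbb E\varphi(Z+\tau u)$ has second derivative $\mathbb E[\partial_u\varphi(Z+\tau u)\langle Z,u\rangle]\le U$. The norm $\|Z\|$ is independent of $z$ and has mean at most $\sqrt d\le U$. Thus

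$$
\mathbb E|\langle f_1-f_2,u\rangle|\le U\tau+6U\,\mathbb E\chi/\tau .
$$

Take $\tau^2=c^3\varepsilon_t$. By (21), the right side is at most $7U\tau$. If $\tau>1$, the trivial bound $2U$ gives the same conclusion. Summing over $x$ and over an orthonormal basis of vectors $u$,

$$
\mathbb E_z\|F_t-M^{\pi_t}B_t\|\le7Ud|\mathcal X|c^{3/2}\sqrt{\varepsilon_t}.
$$

Finally, $F_tB_t^\top-M^{\pi_t}=(F_t-M^{\pi_t}B_t)B_t^\top-M^{\pi_t}P_{t,\perp}$. The last term has norm at most $U\min\{1,s_t+\kappa\}\le U\sqrt{2c\varepsilon_t}$. Since $9U\le\sqrt c$, the bound on $\mathcal E_t$ follows. ∎

## G Proof of Theorem 2 (Failure with Short Rollouts)

### G.1 The MDP

There are $m$ absorbing goal states and $2m$ corridor blocks $(b,i)$, where $b\in\{\pm1\}$ and $i\in[m]$. Each corridor block has $k$ states. The actions are $a\in[m]$. Put $p=\bar\gamma/\gamma$ and $q=9p\le1$. From block $(b,i)$:

- action $a=i$ (*commit*) moves to goal $i$ with probability $p$;
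- action $a\ne i$ (*switch*) moves to block $(-b,a)$ with probability $q$.

Otherwise the block is unchanged. The next state is always uniform in its block.

Suppose $f$ is constant on blocks and $Pf=0$. Then $f$ vanishes on the goals, and the commit rows show that it vanishes on the corridor. Hence $\operatorname{rank}P=r=3m$, and $\mathcal V$ is the space of block-constant functions.

Let $y$ be a standard Gaussian in $\mathcal V$. After rescaling, its values are independent, with law $N(0,1)$ on goals and $N(0,1/k)$ on corridor blocks.

Almost surely, the optimal action is unique in every corridor block. Otherwise, two deterministic block-constant policies with different kernels would satisfy $(I-\gamma\pi P)^{-1}y=(I-\gamma\pi'P)^{-1}y$. This places $y$ in one of finitely many proper subspaces of $\mathcal V$. Let $\pi_y$ be the optimal policy, whose actions at the goals are irrelevant, and set

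$$
G=\mathbb E\big[(M_L^{\pi_y})^\top M^{\pi_y}\big].
$$

### G.2 A Negative Eigenvalue

Let $v$ equal $b$ on block $(b,i)$ and $0$ on the goals. The operator $G$ commutes with the flip $b\mapsto-b$ and with permutations of $[m]$. The multiples of $v$ are the only elements of $\mathcal V$ that are odd under the flip and invariant under permutations. Thus $v$ is an eigenvector of $G$. We show that $\langle v,Gv\rangle<0$.

Write $y_i$ for the reward of goal $i$. For a deterministic block-constant policy, $\bar V=\bar\gamma(I-\gamma\pi P)^{-1}y$ solves

$$
\bar V(b,i)=\begin{cases}\frac12y(b,i)+\frac12y_i&\text{under commit},\\[2pt] 0.1\,y(b,i)+0.9\,\bar V(-b,a)&\text{under a switch to }a.\end{cases}\tag{22}
$$

These equations do not involve $\gamma$, and optimal policies are those that maximize $\bar V$.

Suppose first that the corridor rewards vanish. Suppose also that $y_{\max}=\max_iy_i$ is positive, is attained only at $a^*$, and satisfies $y_1<0.9y_{\max}$. The optimal solution of (22) is then $\max\{y_i/2,\,0.45y_{\max}\}$. From $(+1,1)$ it is strictly optimal to switch to $a^*$ and then commit. This remains true for all sufficiently small corridor rewards.

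The conditions on the goal rewards have probability tending to one as $m\to\infty$. Fix $m$ so that this probability exceeds $0.95$. For all large $k$, the policy $\pi_y$ then switches once and commits, starting from $(+1,1)$, with probability at least $0.9$. Fix such a $k$ with $n-r=2m(k-1)\ge d$.

Let $u=\bar\gamma(I-\gamma\pi_yP)^{-1}v$, so that $\|u\|_\infty\le1$ and $\bar\gamma M^{\pi_y}v=Pu$. On the event above, (22) with reward $v$ gives $u(+1,1)=0.1-0.45=-0.35$. By symmetry,

$$
\mathbb Eu=\theta v,\qquad \theta\le-0.35\cdot0.9+0.1=-0.215 .
$$

If $L=1$, then $\bar\gamma\langle v,Gv\rangle=\theta\|Pv\|^2<0$.

If $L\le1/(200\bar\gamma)$, put $\tilde v=M_L^{\pi_y}v/\sum_{\ell<L}\gamma^\ell$. A block is left with probability at most $q$ per step, so

$$
|\tilde v(s,a)-v(s)|\le2Lq,\qquad |Pu(s,a)-u(s)|\le2q .
$$

At every corridor pair, $\mathbb E[\tilde v\cdot Pu]\le\theta+4Lq\le-0.215+0.2<0$. Goal pairs contribute zero. Again $\langle v,Gv\rangle<0$.

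### G.3 Non-Convergence

The range of $\Omega_t$ lies in $\mathcal V$. By (8),

$$
(I-\Pi^*)\bar B_{t+1}=(I-\Pi^*)B_t(I+\zeta\Theta_t).
$$

The last factor and the QR factor are invertible. Hence $(I-\Pi^*)B_t$ stays injective, and

$$
\operatorname{span}B_t\cap\mathcal V=\{0\}\quad\text{for all }t.\tag{23}
$$

Assume, for a contradiction, that $\mathcal E_t\to0$.

**The steps vanish.** We have $M^\pi\Pi^*P_{t,\perp}=(M^\pi-F_tB_t^\top)P_{t,\perp}$. By (5), $s_t\to0$. For Algorithm 1, this gives $\bar B_{t+1}-B_t\to0$. For (1), the same follows from $\mathcal R_t=A^{\pi_t}(M^{\pi_t}-F_tB_t^\top)$, boundedness of the heads, and $B_t^\top B_t\to I$.

**The drift converges.** Since $C_tC_t^\top\to I$, the reward $y_{t,z}=B^*(C_tC_t^\top)^{-1/2}C_tz$ differs from $\Pi^*B_tz$ by $o(1)$, uniformly in $z$. Its law does not depend on $t$, is rotation invariant on $\mathcal V$, and has no atom at zero.

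The policy $\pi_{t,z}$ is $(e_t(z)+o(1))$-optimal for $y_{t,z}$. At each state, its mass on suboptimal actions is at most this error divided by the smallest positive action gap of $y_{t,z}$. That gap is almost surely positive and has a fixed law. Hence $\pi_{t,z}P-\pi_{y_{t,z}}P\to0$ in probability over $z$. Both $M^\pi$ and $M_L^\pi$ are bounded, uniformly continuous functions of $\pi P$. Therefore $\Omega_tB_t^\top\to G$.

**Distances obey a linear recursion.** Let $\tilde B_t=(I-P_{t,\perp})\bar B_{t+1}=B_t+o(1)$. For large $t$, its pseudoinverse satisfies $\tilde B_t^+=B_t^\top+o(1)$ and $\tilde B_t^+\bar B_{t+1}=I$. Define

$$
K_t=\zeta P_{t,\perp}\Omega_t\tilde B_t^+,\qquad J_t=(I-\zeta\Omega_t\tilde B_t^+)|_{\mathcal V}.
$$

Then $K_t\to0$, $J_t$ maps $\mathcal V$ into itself, and $J_t\to J=(I-\zeta G)|_{\mathcal V}$. By (8), $P_{t,\perp}-K_t$ annihilates $\bar B_{t+1}$. For $x\in\mathcal V$, it follows that

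$$
\|P_{t,\perp}J_tx\|=\|(P_{t,\perp}-K_t)x\|\le(1+\|K_t\|)\,\|P_{t+1,\perp}x\| .
$$

Iterate this from any sufficiently large $t_0$. By (23), $P_{t_0,\perp}$ is injective on $\mathcal V$, so

$$
\|J_{t_0}J_{t_0+1}\cdots J_{t-1}\|\le e^{o(t)}.\tag{24}
$$

**The product grows exponentially.** By Appendix G.2, $J$ has spectral radius greater than one. Choose $\varrho>1$ below this radius and different from the modulus of every eigenvalue. Split row vectors as $x=x^u+x^s$, according to whether the eigenvalue moduli lie above or below $\varrho$.

In suitable norms on the two parts, and for some $\epsilon>0$,

$$
\|x^uJ\|\ge(\varrho+\epsilon)\|x^u\|,\qquad \|x^sJ\|\le(\varrho-\epsilon)\|x^s\|.
$$

Give the whole space the maximum of these two norms. Choose $t_0$ so large that $\|J_t-J\|\le\epsilon$ for all $t\ge t_0$. If $\|x^s\|\le\|x^u\|$, then

$$
\|(xJ_t)^s\|\le\varrho\|x^u\|\le\|(xJ_t)^u\| .
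$$

This cone is thus invariant, and its vectors grow by a factor of at least $\varrho$ per step. That contradicts (24). Hence $\mathcal E_t\not\to0$. ∎
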